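\documentclass[twoside,openany]{report}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{pr}{Proposition}[chapter]
\newtheorem{lm}{Lemma}[chapter]
\newtheorem{co}{Corollary}[chapter]
\newtheorem{definition}{Definition}[chapter]
\renewcommand{\qedsymbol}{$\blacktriangleleft$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\OBS}{\mathcal{O}}
\newcommand{\OK}{\mathcal{O}_{\mathrm{kn}}}
\newcommand{\tih}{\widetilde{h}}
\newcommand{\giat}{\widehat{g}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Nonlinear Unknown Input Observability:\\ How Many States Can Unknown Inputs Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
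\maketitle
\tableofcontents

\begin{abstract}
A state that is observable when all the inputs are measured can become unobservable when some of them are unknown. Martinelli's algorithm computes what is lost in a given system. We ask how large the loss can be and what structure it has. We work near regular points of smooth, time-invariant, input-affine systems in canonical form with respect to their $m$ unknown inputs. We call a system \emph{excited} if the Lie brackets that involve at least one known input span the tangent space. For an excited system, after removing the states that are unobservable in any case, we prove that the hidden directions are spanned by a canonical finite-dimensional Lie algebra, and we characterize the algebraic structures that arise. For driftless systems this gives bounds independent of the dimension of the state and of the outputs. One unknown input hides at most three states of an accessible driftless system, and at most two states of an excited one. If a driftless system is excited and no nonzero proper subspace of values of the unknown input can be recognized from the data, then at most $m(3m+1)/2$ states are hidden, except for $m=2$, where the bound is nine and comes from the Lie algebra $G_2$. All these bounds are attained. With a drift, or without the condition on subspaces, there is no bound in terms of $m$. As an illustration, we consider a wheeled robot with trailers and unknown speed.
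\end{abstract}

\chapter{Introduction}

Observability is the possibility of recovering the state of a system from its inputs and outputs. When all the inputs are known, it is decided by the rank condition of Hermann and Krener \cite{HK}. Unknown inputs were treated for linear systems by Basile and Marro \cite{BM}. For nonlinear systems, Martinelli \cite{M19,Mbook,M22} constructed the observability codistribution by means of an operation that he called the autobracket. Stopping criteria for this construction were proved by Sarafrazi, Kotta and Bartosiewicz \cite{SKB} and in \cite{M22}. A normal form intended for estimation was recently derived in \cite{M26}.

A system therefore has two observability codistributions: the actual one, and the one it would have if its unknown inputs were measured. We call the difference of their dimensions the \emph{number of hidden states}. The first example in \cite{M22} is a wheeled robot that observes the bearing of a landmark. When its speed is unknown, one state is hidden, the scale. The visual-inertial system of the same paper also loses the scale, and nothing else, when its accelerations are unknown. These examples suggest two questions:

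\begin{itemize}
\item Could a larger system, or different sensors, lose much more to a single unknown speed?
\item Does the loss always come from a symmetry, as the loss of scale does?
\end{itemize}

The linear theory suggests that the loss is arbitrary. An observable linear system with $n$ states, one output and one unknown input of relative degree one has $n-1$ hidden states, one for each invariant zero. We show that accessible driftless systems with one unknown input behave differently: whatever $n$ is, at most three states are hidden. The reason is that the hidden directions act on the integral of the unknown input, and a finite-dimensional transitive Lie algebra on a line has dimension at most three.

Symmetries have long been used in observability analysis. In \cite{M11}, a continuous symmetry is any vector field that annihilates the observability codistribution. Shi and Chatzis \cite{SC} compute Lie symmetries of a given system with unknown inputs. The closest earlier idea is that of Shoval, Alon and Sontag \cite{SAS}. Using the uniqueness of minimal realizations \cite{Su}, they show that an accessible and observable analytic system whose response is invariant under \emph{prescribed} transformations of the input has corresponding transformations of the state. Here no transformation is prescribed. We derive the symmetries from the codistribution, and they may act on the unknown inputs with memory. We know of no earlier bound on the number of hidden states that is independent of $n$.

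Our algebraic tools are classical: the filtration of Weisfeiler \cite{We}, arguments on irreducible graded Lie algebras in the style of \cite{Kac}, and Cartan's classification of the simple infinite Lie algebras. The extremal algebras $\mathfrak{so}(m+1,m)$ and $G_2$ are familiar as Tanaka prolongations of free nilpotent Lie algebras \cite{Ta,Wa}; see \cite{K11,K26} for related bounds on symmetries of distributions. Those results start from a finite-dimensional nilpotent algebra. In our problem the corresponding algebra is not given and can be infinite-dimensional.

Chapter \ref{ChSystem} contains the definitions and an example. Chapter \ref{ChStructure} describes the hidden states. Chapters \ref{ChOne} and \ref{ChMany} bound their number for one and for several unknown inputs. Chapter \ref{ChAppl} gives an application, and Chapter \ref{ChConcl} concludes. All the results are local and concern time-invariant systems in canonical form. They are the following:

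\begin{enumerate}
\item For excited systems, with or without drift, the hidden states are described by a finite-dimensional Lie algebra together with a module of a specific kind, and every such module occurs (Theorems \ref{ThStructure} and \ref{ThRealization}).
\item For driftless systems with one unknown input, at most $q+3$ states are hidden, where $q$ is the codimension of the accessibility distribution. For excited systems the bound is $2$. Both bounds are sharp (Theorem \ref{ThOne}).
\item For excited driftless systems with $m=1,2,3,4,5,\ldots$ irreducible unknown inputs, the sharp bounds are $2,9,15,26,40,\ldots$ (Theorem \ref{ThMany}).
\end{enumerate}

\chapter{System Characterization and the Hidden States}\label{ChSystem}

\section{Basic equations}

We consider smooth systems on a manifold $\M$ of dimension $n$:
\begin{equation}\label{EqSystem}
\dot x=g^0(x)+\sum_{i=1}^{m_u}f^i(x)u_i+\sum_{j=1}^{m}g^j(x)w_j,\qquad y=[h_1(x),\ldots,h_p(x)].
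\end{equation}
The inputs $u_i$ are known and can be chosen. The $m\ge1$ inputs $w_j$ are unknown. The system is \emph{driftless} if $g^0=0$. We write $\nabla$ for the differential and $\Li$ for the Lie derivative. Repeated indices are summed, Greek ones over $0,\ldots,m$ and the index $j$ over $1,\ldots,m$. We set $w_0=1$.

Throughout the paper, the system is in \emph{canonical form} \cite{M22}: there are outputs $\tih_1,\ldots,\tih_m$ for which the $m\times m$ matrix $\Li_{g^j}\tih_k$ is invertible. For $m=1$, this says that $\Li_{g^1}h_l\ne0$ for some output.

\section{Reminders on the observability codistribution}

We use the objects of \cite[Chapter 4]{M22}. Upper indices label rows. Set
\[
\mu^\alpha_k=\Li_{g^\alpha}\tih_k\quad(1\le k\le m),\qquad \mu^\alpha_0=\delta^\alpha_0,\qquad \nu=\mu^{-1},\qquad \giat^\alpha=\nu^\alpha_\beta g^\beta .
\]
Then $\Li_{\giat^\alpha}\tih_k=\delta^\alpha_k$. The \emph{autobrackets} of a vector field $\phi$ are
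\[
[\phi]^\alpha=\nu^\alpha_\beta\,[g^\beta,\phi].
\]
Let $\Phi$ consist of the $f^i$ and all their iterated autobrackets. Let $\mathcal F$ be the smallest set of functions that contains the outputs and all the $\Li_\phi\tih_k$, $\phi\in\Phi$, and is closed under the $\Li_{f^i}$ and the $\Li_{\giat^\alpha}$. We set
\[
\OBS=\spn\{\nabla\lambda:\lambda\in\mathcal F\},\qquad V=\OBS^\perp .
\]
By \cite[Theorems 2.1 and 4.1]{M22}, $\OBS$ is the observability codistribution of (\ref{EqSystem}), that is, the span of the differentials of the observable functions. Our proofs use only the definition of $\OBS$ just given.

\section{Hidden states, accessible systems and excited systems}\label{SecHidden}

Let $\OK$ be the span of the differentials of the outputs and of their iterated Lie derivatives along the $f^i$ and the $g^\alpha$. This is the observability codistribution when $w$ is known \cite{HK}. Each function in $\mathcal F$ is a polynomial in these functions and in $1/\det\mu$. Hence $\OBS\subseteq\OK$.

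\begin{definition}[Number of hidden states]
The number of hidden states is $d=\dim\OK-\dim\OBS$.
\end{definition}

Let $\mathcal A$ be the distribution spanned by the Lie algebra of all the $f^i$ and $g^\alpha$. Let $\overline\Delta$ be the involutive closure of the distribution $\Delta=\spn\Phi$ of \cite{M22}. Since $[g^\alpha,\phi]=\mu^\alpha_\beta[\phi]^\beta$, the distribution $\overline\Delta$ is spanned by the $f^i$ and by the brackets of the system fields that contain at least one $f^i$. In particular, it does not depend on the outputs and is invariant under the $g^\alpha$.

\begin{definition}[Accessible and excited systems]
The system is accessible if $\mathcal A=T\M$. It is excited if $\overline\Delta=T\M$.
\end{definition}

Being excited is the usual strong accessibility rank condition, with all the $g^\alpha$ regarded as drifts. A point is \emph{regular} if $\OBS$, $\OK$, $\mathcal A$ and $\overline\Delta$ have constant rank near it. Regular points form a dense open set. \emph{All our statements refer to a small connected neighbourhood of a regular point.}

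We call the system \emph{reduced} if $\OK=T^*\M$. Every system projects locally to a reduced one on the space of leaves of $\OK^\perp$ \cite{HK}. The objects $\mu$, $\giat^\alpha$, $\Phi$ and $\mathcal F$ project to their counterparts, so $d$ is unchanged. The codimensions of $\mathcal A$ and $\overline\Delta$ do not increase. To bound $d$ we may therefore assume that the system is reduced. As $d$ is locally constant, we may also move to any nearby point.

\section{A simple illustrative example}\label{SecExample}

On the set $x_2\neq0$, consider
\[
\dot x_1=x_2w,\qquad \dot x_2=2x_2x_3w,\qquad \dot x_3=x_3^2w+x_2u,\qquad y=x_1 .
\]
Here $\Li_gy=x_2$ and $\Li_g^2y=2x_2x_3$, so the system is reduced. The known field and its successive autobrackets are
\[
x_2\partial_3,\qquad -2x_2\partial_2,\qquad 2\partial_1,\qquad 0 .
\]
Thus the system is excited, $\OBS=\spn\{\nabla x_1\}$ and $d=2$. The hidden directions are spanned by $\xi_1=x_2\partial_2+x_3\partial_3$ and $\xi_2=\partial_3$. These fields commute with $\Phi$, and
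\[
[\xi_1,g]=g,\qquad[\xi_2,g]=2\xi_1,\qquad[\xi_1,\xi_2]=-\xi_2 .
\]
The field $\xi_1$ is a change of scale. The field $\xi_2$ is not a symmetry in the usual sense, since it does not preserve the direction of $g$. Nevertheless, all the coefficients in these relations are constant. The next chapter shows that this is a general fact.

\chapter{Excited Systems: the Lie Algebra of the Hidden States}\label{ChStructure}

In this chapter the drift and the number of unknown inputs are arbitrary.

\section{The solution}

\begin{definition}[Hiding module]
A hiding module consists of a finite-dimensional real Lie algebra $\hh$ and a representation of $\hh$ on $\ee=\hh\oplus\R e^0\oplus\cdots\oplus\R e^m$ that extends the adjoint representation and has the form
\[
\xi\cdot e^\alpha=A^\alpha_j(\xi)\,e^j-D^\alpha\xi,\qquad A^\alpha_j\in\hh^*,\quad D^\alpha\in\operatorname{End}\hh .
\]
We require it to be \emph{effective}: no nonzero subspace of $\ker A$ is invariant under all the $D^\alpha$. It is driftless if $\hh\cdot e^0=0$.
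\end{definition}

\begin{theorem}\label{ThStructure}
For a reduced and excited system in canonical form, let $\hh$ be the space of the sections of $V$ that commute with every field in $\Phi$.
\begin{enumerate}
\item $\hh$ is a real Lie algebra of dimension $d$, and its bases are frames of $V$.
\item For $\xi\in\hh$,
\begin{equation}\label{EqStructure}
[\xi,g^\alpha]=A^\alpha_j(\xi)\,g^j-D^\alpha\xi,
\end{equation}
where the $A^\alpha_j(\xi)$ are constants and $D^\alpha\xi\in\hh$. These data form a hiding module, which is driftless if the system is.
\item $\ker A$ is a nilpotent ideal, and $\hh/\ker A$ embeds in the affine algebra $\mathfrak{aff}(m)$. In particular, $\hh$ is solvable when $m=1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ThRealization}
Every hiding module arises in this way from a reduced, excited, analytic system in canonical form with $n=m+\dim\hh$. The system can be taken driftless if the module is.
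\end{theorem}

The maps $A$ and $D$ describe how an error in the state is masked by an error in $w$. Along any trajectory $x(t)$, let $\xi(t)\in\hh$ and the variations $\delta x$, $\delta w$ be given by
\begin{equation}\label{EqVariation}
\dot\xi=-w_\alpha D^\alpha\xi,\qquad \delta x=\xi(t)|_{x(t)},\qquad \delta w_j=-w_\alpha A^\alpha_j(\xi).
\end{equation}
If $X$ is the right-hand side of the dynamics, (\ref{EqStructure}) gives $\dot\xi+[X,\xi]=g^j\delta w_j$. This is the variational equation, and $\delta y=0$. Hence the masking error $\delta w$ is the output of a bilinear system with constant coefficients, driven by $w$ alone.

\begin{co}\label{CoUnbounded}
Every value of $d$ occurs for excited systems in canonical form with a drift and any $m\ge1$, and also for driftless ones with any $m\ge2$.
\end{co}

\section{Proof}

We first define $A$ and $D$ for any system in canonical form. The distribution $V$ is involutive and invariant under the $f^i$ and the $\giat^\alpha$. For a section $\xi$ of $V$, set
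\[
A(\xi)=(\Li_\xi\mu)\,\nu,\qquad D^\alpha\xi=\mu^\alpha_\beta\,[\giat^\beta,\xi].
\]
Then $A^\alpha_0=0$, each $A^\alpha_j$ is a section of $V^*$, and $D^\alpha\xi$ is a section of $V$. Since $g^\alpha=\mu^\alpha_\beta\giat^\beta$, equation (\ref{EqStructure}) holds for every section of $V$. The decomposition in (\ref{EqStructure}) is unique, because the $g^j$ are independent modulo $V$. We have $D^\alpha(a\xi)=(\Li_{g^\alpha}a)\xi+aD^\alpha\xi$, so $D^\alpha$ acts on sections of $V^*$ by
\[
(D^\alpha\omega)(\xi)=\Li_{g^\alpha}(\omega(\xi))-\omega(D^\alpha\xi).
\]
Let $\mathcal W$ be the set of all the forms $D^{\beta_1}\cdots D^{\beta_k}A^\alpha_j$, $k\ge0$. The proofs rest on Lemmas \ref{LmForms} and \ref{LmFiltration}, which are given separately in Section \ref{SecTech}.

\begin{proof}[Proof of Theorem \ref{ThStructure}]
By Lemma \ref{LmForms}, we can choose a frame of $V^*$ in $\mathcal W$, and it is annihilated by all the $\Li_\phi$, $\phi\in\Phi$. The dual frame $\xi_1,\ldots,\xi_d$ therefore lies in $\hh$. As the system is excited, a function annihilated by $\Phi$ is constant. This applies to the coefficients of any element of $\hh$ in the frame, so $\xi_1,\ldots,\xi_d$ is a basis of $\hh$. By the involutivity of $V$ and the Jacobi identity, $\hh$ is a Lie algebra.

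Let $\xi\in\hh$. The functions $A^\alpha_j(\xi)$ are annihilated by $\Phi$, hence constant. By (\ref{EqComm}), $D^\alpha\xi\in\hh$. We obtain the module by taking $e^j=g^j$ and $e^0=g^0+\partial_t$ on $\R\times\M$, with $\hh$ acting by the Lie bracket. On $\hh$ we have
\begin{equation}\label{EqConstant}
D^{\beta_1}\cdots D^{\beta_k}A^\alpha_j=(-1)^kA^\alpha_j\circ D^{\beta_k}\circ\cdots\circ D^{\beta_1}.
\end{equation}
The common kernel of these forms is the largest subspace of $\ker A$ invariant under the $D^\alpha$. It is zero, since $\mathcal W$ spans $V^*$.

Finally, $\ker A$ is the kernel of the action on $\ee/\hh$. This action is by endomorphisms with values in the hyperplane spanned by the $e^j$, and such endomorphisms form $\mathfrak{aff}(m)$. The ideal $\ker A=\fg^{-1}$ is nilpotent by Lemma \ref{LmFiltration}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRealization}]
Let $H$ be the simply connected Lie group of $\hh$ and $\rho$ its representation on $\ee$. Take $\M=\R^m\times H$, with points $(y,a)$ and output $y$. Let $F$ be the linear map from $\ee$ to vector fields that sends $e^0$ to $0$, $e^j$ to $\partial_{y_j}$, and each element of $\hh$ to its right-invariant field. Define
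\[
G(e)|_{(y,a)}=F(\rho(a)e)|_{(y,a)},\qquad g^\alpha=G(e^\alpha).
\]
For the $f^i$ take a basis of $F(\ee)$. They span $T\M$, so the system is excited. The matrix $\Li_{g^j}y_k$ represents $\rho(a)$ on $(\hh\oplus\spn\{e^j\})/\hh$, so the system is in canonical form. If $\hh\cdot e^0=0$, then $g^0=0$.

For $\xi\in\hh$, the field $G(\xi)$ is the left-invariant field of $\xi$, which we also denote by $\xi$. It commutes with $F(\ee)$, and differentiating $\rho(a)$ gives $[\xi,G(e)]=G(\xi\cdot e)$. Thus (\ref{EqStructure}) holds with the given $A$ and $D$. Set $A^\alpha_0=0$. Applying (\ref{EqStructure}) to the outputs gives $\Li_\xi\mu=A(\xi)\mu$, hence $\Li_\xi\nu=-\nu A(\xi)$ and
\[
[\xi,\giat^\alpha]=-\nu^\alpha_\beta D^\beta\xi .
\]
Moreover, if $\phi$ commutes with $\hh$, then
\[
[\xi,[\phi]^\alpha]=-\nu^\alpha_\beta A^\beta_j(\xi)[g^j,\phi]+\nu^\alpha_\beta\,[A^\beta_j(\xi)g^j-D^\beta\xi,\ \phi]=0 .
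\]
So all of $\Phi$ commutes with $\hh$, and every function in $\mathcal F$ is annihilated by $\hh$. Therefore $\OBS=\spn\{\nabla y_j\}$ and $\hh$ spans $V$. By (\ref{EqConstant}) and effectiveness, $\mathcal W$ spans $V^*$. By Lemma \ref{LmForms}, the system is reduced.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CoUnbounded}]
Let $\hh$ be abelian with basis $\xi_1,\ldots,\xi_d$. Set $\xi_1\cdot e^0=e^1$ and $\xi_k\cdot e^0=\xi_{k-1}$ for $k\ge2$, and let $\hh$ act trivially on the other $e^\alpha$. Any product of two of these operators vanishes, so this is a representation. Every nonzero $D^0$-invariant subspace contains $\xi_1\notin\ker A$, so it is effective. For the driftless case, exchange the roles of $e^0$ and $e^2$. Now apply Theorem \ref{ThRealization}.
\end{proof}

\subsection{Intermediate technical results}\label{SecTech}

\begin{lm}\label{LmForms}
For any system in canonical form, every $\phi\in\Phi$ preserves $V$, and
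\begin{equation}\label{EqComm}
D^\alpha\Li_\phi-\Li_\phi D^\alpha=\mu^\alpha_\beta\,\Li_{[\phi]^\beta}
\end{equation}
on sections of $V$ and of $V^*$. The forms in $\mathcal W$ are annihilated by all the $\Li_\phi$, and they span the restriction of $\OK$ to $V$.
\end{lm}

\begin{proof}
For $\phi\in\Phi$, let $B=\nu\,\Li_\phi\mu$. Then $B^\alpha_0=0$ and
\begin{equation}\label{EqB}
[\phi]^\alpha=[\giat^\alpha,\phi]-B^\alpha_\beta\,\giat^\beta .
\end{equation}
Applying this to $\tih_k$ gives $B^\alpha_k=\Li_{\giat^\alpha}\Li_\phi\tih_k-\Li_{[\phi]^\alpha}\tih_k$. Both terms are in $\mathcal F$, so $B$ is constant along $V$. By (\ref{EqB}) and induction, every field in $\Phi$ preserves $V$. For a section $\xi$ of $V$,
\[
(D^\alpha\Li_\phi-\Li_\phi D^\alpha)\xi=\mu^\alpha_\beta\left([[\giat^\beta,\phi],\xi]-B^\beta_\gamma[\giat^\gamma,\xi]\right)=\mu^\alpha_\beta\,[[\phi]^\beta,\xi].
\]
The identity on $V^*$ follows by duality. Next, $\Li_\phi\mu=\mu B$ and $\Li_\phi\nu=-B\nu$. Hence
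\[
\Li_\phi(\nabla\mu\;\nu)=\nabla(\mu B)\,\nu-\nabla\mu\;B\nu=\mu\,\nabla B\;\nu,
\]
which vanishes on $V$. Thus $\Li_\phi A=0$ for all $\phi\in\Phi$. By (\ref{EqComm}) and induction, the same holds for every form in $\mathcal W$.

For any function $\lambda$, the invariance of $V$ and (\ref{EqStructure}) give
\begin{equation}\label{EqRestr}
(\nabla\Li_{f^i}\lambda)|_V=\Li_{f^i}(\nabla\lambda|_V),\qquad
(\nabla\Li_{g^\alpha}\lambda)|_V=D^\alpha(\nabla\lambda|_V)+(\Li_{g^j}\lambda)\,A^\alpha_j .
\end{equation}
Starting from $\nabla h_l|_V=0$, we obtain $\OK|_V\subseteq\spn\mathcal W$ by induction. Conversely, $\OK|_V$ contains the $A^\alpha_j$ and is invariant under the $D^\alpha$ by (\ref{EqRestr}).
\end{proof}

The second lemma is Weisfeiler's construction \cite{We}. It uses only the first two statements of Theorem \ref{ThStructure}. Set $\fg^0=\hh$. Let $\fg^1$ be the real span of $\hh$ and $g^1,\ldots,g^m$, to which we add $g^0+\partial_t$ if there is a drift. Define the real spaces of vector fields
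\[
\fg^{i+1}=\fg^i+[\fg^1,\fg^i]\quad(i\ge1),\qquad
\fg^{i-1}=\{\xi\in\fg^i:[\xi,\fg^1]\subseteq\fg^i\}\quad(i\le0).
\]

\begin{lm}\label{LmFiltration}
We have $[\fg^i,\fg^k]\subseteq\fg^{i+k}$ for all $i,k$, and $\fg^i=0$ for $i\ll0$. The graded Lie algebra $L=\bigoplus L_i$, with $L_i=\fg^i/\fg^{i-1}$, satisfies $\dim L_{\le0}=d$ and:
\begin{itemize}
\item[(G)] $L_1$ generates $L_{>0}$;
\item[(T)] if $a\in L_i$, $i\le0$, and $[a,L_1]=0$, then $a=0$.
\end{itemize}
\end{lm}

\begin{proof}
The inclusion holds for $i=1$ by the definitions and (\ref{EqStructure}). It follows for $i\ge1$ by the Jacobi identity. It also holds for $i=k=0$. For the other pairs $i,k\le0$, use induction on $-(i+k)$. Both $[\fg^i,\fg^k]$ and $[[\fg^i,\fg^k],\fg^1]$ lie in $[\fg^{i+1},\fg^k]+[\fg^i,\fg^{k+1}]\subseteq\fg^{i+k+1}$, which gives the claim. As $i\to-\infty$, the $\fg^i$ stabilize at a subspace of $\fg^{-1}=\ker A$ that is invariant under the $D^\alpha$, hence zero. The rest follows from the definitions.
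\end{proof}

\chapter{Driftless Systems with a Single Unknown Input}\label{ChOne}

Here $g^0=0$ and $m=1$, and we omit the index in $g$, $\giat$, $\tih$, $\mu$, $A$ and $D$. The numbers of known inputs and of outputs are arbitrary.

\section{The solution}

\begin{theorem}\label{ThOne}
Consider a driftless system in canonical form with one unknown input, and let $q$ be the codimension of $\mathcal A$.
\begin{enumerate}
\item $d\le q+3$, and equality occurs for every $q$. In particular, an accessible system has at most three hidden states.
\item If the system is excited, then $d\le2$, and equality occurs. In this case, let $\tau=\int_0^tw$. The variations (\ref{EqVariation}) of the reduced system change $\tau$ by a function $\epsilon(\tau)$ with
\[
\epsilon''=\kappa\,\epsilon'\quad\text{if }d=1,\qquad\epsilon'''=\kappa\,\epsilon'\quad\text{if }d=2,
\]
where the constant $\kappa$ depends only on the system.
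\item On a dense open set, $\OK=\OBS+\spn\{\nabla\Li_g\tih,\ldots,\nabla\Li_g^d\tih\}$.
\end{enumerate}
\end{theorem}

For $d=1$ and $\kappa=0$, the second statement is the loss of scale. For $d=2$ and $\kappa=0$, as in Section \ref{SecExample}, the variations generate the transformations $\tau\mapsto a\tau/(1+b\tau)$. By the third statement, the three functions $\Li_g\tih$, $\Li_g^2\tih$ and $\Li_g^3\tih$ generically determine everything that an accessible system loses.

\section{Proof}

We use Lie's classification of actions on the line \cite[Chapter 2]{Ol} in the following form. \emph{If a finite-dimensional real Lie algebra has a subalgebra of codimension one that contains no nonzero ideal, then it is $\R$, $\mathfrak{aff}(1)$ or $\mathfrak{sl}_2(\R)$.}

\begin{proof}[Proof of Theorem \ref{ThOne}]
We may assume that the system is reduced and that $d\ge1$.

\emph{Third statement.} Let $\omega_k=D^{k-1}A$. These forms span $V^*$ by Lemma \ref{LmForms}. If one of them is a combination of the previous ones on an open set, so are all the later ones. Hence $\omega_1,\ldots,\omega_d$ is a frame on a dense open set. By (\ref{EqRestr}), $(\nabla\Li_g^k\tih)|_V$ equals $\mu\,\omega_k$ plus a combination of $\omega_1,\ldots,\omega_{k-1}$. The statement follows.

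\emph{Second statement.} By Theorem \ref{ThStructure}, $\mathfrak k=\hh\oplus\R g$ is a Lie algebra. An ideal of $\mathfrak k$ contained in $\hh$ is a $D$-invariant subspace of $\ker A$, hence zero. Lie's theorem gives $d+1\le3$. Section \ref{SecExample} shows that equality occurs.

Integrating (\ref{EqVariation}) gives $\delta\tau=\epsilon(\tau)$, where $\epsilon(0)=0$ and $\epsilon'(\tau)=-A(e^{-\tau D}\xi(0))$. If $d=1$, then $D$ is a scalar $-\kappa$. If $d=2$, then $\mathfrak k\cong\mathfrak{sl}_2(\R)$, so $\operatorname{tr}D=\operatorname{tr}\ad g=0$ and $D^2$ is a scalar $\kappa$.

\emph{The bound in the first statement.} Restrict the system to a leaf $\M'$ of $\mathcal A$. All the fields involved are tangent to $\M'$. The restriction is thus accessible, reduced and in canonical form. Its hidden distribution is $V\cap T\M'$, of rank at least $d-q$. It suffices to prove $d\le3$ for an accessible reduced system, near a regular point where $\omega_1,\ldots,\omega_d$ is a frame.

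By the second statement, we may assume that the system is not excited. Since $T\M=\overline\Delta+\spn\{g\}$, the distribution $\overline\Delta$ has codimension one. It is involutive, invariant under $g$ and transverse to $g$. Hence it has a first integral $\tau$ with $\Li_g\tau=1$, and the functions annihilated by $\Phi$ are the functions of $\tau$. By Lemma \ref{LmForms},
\[
\omega_{d+1}=\sum_{k=1}^dc_k(\tau)\,\omega_k .
\]
Let $\mathfrak s$ be the Lie algebra of the sections of $V$ that commute with $\Phi$ and with $\giat$. The last condition means $D\xi=0$. So $\xi\in\mathfrak s$ if and only if its components $a_k=\omega_k(\xi)$ are functions of $\tau$ and
\begin{equation}\label{EqODE}
a_k'=a_{k+1}\quad(k<d),\qquad a_d'=\sum_{k=1}^dc_ka_k .
\end{equation}
In particular, $\dim\mathfrak s=d$. For $\xi\in\mathfrak s$, the function $\Li_\xi\tau$ is annihilated by $\Phi$, so it has the form $\epsilon(\tau)$. The map $\xi\mapsto\epsilon(\tau)\partial_\tau$ is a homomorphism of Lie algebras. Applying $[\xi,g]=a_1g$ to $\tau$ gives $\epsilon'=-a_1$. By (\ref{EqODE}), if $\epsilon$ vanishes to infinite order at one point, then $\xi=0$.

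Choose a value $\tau_0$ at which some $\epsilon$ is nonzero. The elements with $\epsilon(\tau_0)=0$ form a subalgebra of codimension one. An ideal contained in it consists of elements whose $\epsilon$ vanishes to infinite order at $\tau_0$, so it is zero. Lie's theorem gives $d\le3$.

\emph{Equality in the first statement.} Take the state $(Q,\tau,z)\in SL_2(\R)\times\R\times\R^q$, a basis $E_1,E_2,E_3$ of $\mathfrak{sl}_2(\R)$, and
\[
\dot Q=\sum_{i=1}^3u_iE_iQ,\qquad\dot\tau=w,\qquad\dot z=0,\qquad
y=\frac{Q_{11}\sigma(\tau,z)+Q_{12}}{Q_{21}\sigma(\tau,z)+Q_{22}} .
\]
Here $\sigma$ is a local solution, with $\sigma'\ne0$, of the equation in $\tau$
\[
\frac{\sigma'''}{\sigma'}-\frac32\Big(\frac{\sigma''}{\sigma'}\Big)^2=\tau^{q+1}+\sum_{k=1}^qz_k\tau^{k-1}.
\]
The codimension of $\mathcal A$ is $q$. The $f^i$ commute with $g$, and the $\Li_{f^i}y$ are polynomials in $y$. Hence $\OBS=\spn\{\nabla y\}$. The left-hand side of the last equation is the Schwarzian derivative, which does not change if $\sigma$ is replaced by $y$. It is thus a function of $\Li_gy$, $\Li_g^2y$ and $\Li_g^3y$. Together with its derivatives along $g$, it determines $\tau$ and $z$. Then $y$, $\Li_gy$ and $\Li_g^2y$ determine $Q$ locally and smoothly. Therefore $\dim\OK=q+4$ and $d=q+3$.
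\end{proof}

\chapter{Driftless Systems with Multiple Unknown Inputs}\label{ChMany}

By Corollary \ref{CoUnbounded}, a bound for $m\ge2$ needs a further hypothesis. In the driftless example of that corollary, $\delta w_2=0$. The second input can be reconstructed, and it plays the role of a drift. We now exclude partial information of this kind.

\section{The solution}

In this chapter $g^0=0$, the symbols $\mu$ and $A$ denote the $m\times m$ blocks, and $w$ is a row vector. The components of $w\mu(x)$ are $\frac{d}{dt}\tih_k-\sum_iu_i\Li_{f^i}\tih_k$, and $\Li_{f^i}\tih_k$ is observable. So $w\mu(x)$ is available from the data. For a subspace $U\subseteq\R^m$, we have $w\in U$ if and only if $w\mu(x)\in U\mu(x)$. This test can be carried out whenever the subspace $U\mu(x)$ is observable.

\begin{definition}[Irreducible unknown inputs]
A subspace $U\subseteq\R^m$ is recognizable if the map $x\mapsto U\mu(x)$ is constant along $V$. The unknown inputs are irreducible if only $0$ and $\R^m$ are recognizable.
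\end{definition}

A single unknown input is always irreducible.

\begin{theorem}\label{ThMany}
An excited driftless system in canonical form with $m$ irreducible unknown inputs satisfies
\[
d\le d_{\max}(m)=\begin{cases}9,&m=2,\\[2pt] m(3m+1)/2,&m\ne2.\end{cases}
\]
Equality occurs for every $m$. Moreover, if $d>m^2+m$, then the graded algebra $L_{\le0}$ of the reduced system is a parabolic subalgebra of a finite-dimensional real simple Lie algebra.
\end{theorem}

\section{Proof}

The upper bound rests on Proposition \ref{PrGraded}, a purely algebraic statement proved in Section \ref{SecGraded}.

\begin{proof}[Proof of Theorem \ref{ThMany}]
Reduction does not change the recognizable subspaces, so assume that the system is reduced. Since $\Li_\xi\mu=A(\xi)\mu$, a subspace $U$ is recognizable if and only if $UA(\xi)\subseteq U$ for all $\xi\in\hh$. In the algebra $L$ of Lemma \ref{LmFiltration}, the $g^j$ form a basis of $L_1$, and $L_0$ acts on it by the matrices $A(\xi)$. Hence $L_1$ is an irreducible $L_0$-module, and Proposition \ref{PrGraded} applies.

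For equality, take the standard gradings \cite[Section 3.2]{CS} of the real simple Lie algebras
\[
S=\mathfrak{so}(m+1,m)=\Lambda^2\R^{m*}\oplus\R^{m*}\oplus\mathfrak{gl}_m\oplus\R^m\oplus\Lambda^2\R^m
\]
for $m\neq2$, and of the split form $S$ of $G_2$, with components of dimensions $2,1,2,4,2,1,2$, for $m=2$. In both cases $S_0=\mathfrak{gl}(S_1)$, property (T) holds, and $\dim S_{\le0}=d_{\max}(m)$. Set $\hh=S_{\le0}$ and $\ee=S_{\le1}\oplus\R e^0$, where $e^1,\ldots,e^m$ is a basis of $S_1$ and $\hh\cdot e^0=0$. By (T), any nonzero element of $\hh$ acquires a nonzero component in $S_1$ after suitable brackets with $S_1$. So the module is effective. Theorem \ref{ThRealization} provides the system, whose unknown inputs are irreducible because $A(\hh)=\mathfrak{gl}_m$.
\end{proof}

\subsection{Intermediate technical results}\label{SecGraded}

The fields $g^j$ may generate an infinite-dimensional Lie algebra. We therefore need the following classical theorem; see \cite{Gu} or the introduction of \cite{CK} for the complex case, and \cite{MT} for the real case.

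\medskip\noindent\textbf{Cartan's classification.} \emph{An infinite-dimensional simple linearly compact real Lie algebra $\widehat S$ is the algebra of all, of divergence-free, of Hamiltonian, or of contact formal vector fields in $N$ variables, over $\mathbb F=\R$ or $\mathbb F=\mathbb C$. Its standard filtration $P^0\supset P^1\supset\cdots$ is preserved by all continuous automorphisms.}

\medskip\noindent Here $P^0$ consists of the fields that vanish at the origin, and it is the unique maximal open subalgebra. The $P^k$ are open, have zero intersection, and satisfy $[P^i,P^k]\subseteq P^{i+k}$. In the contact case the variables have the usual weights $1,\ldots,1,2$. Over $\mathbb F$, we have $\dim\widehat S/P^0=N$ and:
\begin{center}
\begin{tabular}{l|c|c}
type & $P^0/P^1$ & $\dim P^1/P^2$\\\hline
all fields, $N\ge1$ & $\mathfrak{gl}_N$ & $N^2(N+1)/2$\\
divergence-free, $N\ge2$ & $\mathfrak{sl}_N$ & $N^2(N+1)/2-N$\\
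Hamiltonian, $N\ge2$ even & $\mathfrak{sp}_N$ & $\binom{N+2}{3}$\\
contact, $N\ge3$ odd & $\mathfrak{sp}_{N-1}\oplus\mathbb F$ & $\binom{N+1}{3}+N-1$
\end{tabular}
\end{center}
In the first and last types, the centre of $P^0/P^1$ is spanned over $\mathbb F$ by the Euler field, which acts as the identity on $P^1/P^2$. In the other two types the centre is zero, and $P^1/P^2$ is an irreducible module of dimension larger than both $N$ and $\dim P^0/P^1$.

\begin{pr}\label{PrGraded}
Let $L$ be a graded real Lie algebra satisfying (G) and (T), with $\dim L_{\le0}<\infty$. Suppose that $L_1$ is an irreducible $L_0$-module of dimension $m$. Then either $\dim L_{\le0}\le m^2+m$, or $L_{\le0}\cong S_{\le0}$ for a finite-dimensional graded simple Lie algebra $S$. In all cases, $\dim L_{\le0}\le d_{\max}(m)$.
\end{pr}

\begin{proof}
By (T), $L_0$ acts faithfully on $L_1$. Thus $\dim L_0\le m^2$ and $L_0$ is reductive. By (G) and (T), each $L_i$ is a subquotient of a tensor product of copies of $L_1$ and $L_1^*$, so it is a semisimple $L_0$-module. If $L_{-1}=0$, then $L_{<0}=0$ by (T), and we are done. Assume $L_{-1}\ne0$.

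\medskip\noindent\emph{Step 1: the ideal generated by $L_1$.} Call this ideal $I$. By (G) and the Jacobi identity, $[L_{-k},L_k]\subseteq[L_{-1},L_1]$ for $k\ge1$. Hence $L_{<0}\oplus[L_{-1},L_1]\oplus L_{>0}$ is an ideal, and
\[
I_0=[L_{-1},L_1]\ne0 .
\]
By irreducibility $[I_0,L_1]=L_1$, so $I=[I,I]$. For $k\ge1$, choose decompositions of $L_0$-modules
\[
L_{-k}=I_{-k}\oplus Z_k .
\]
Then $[I_0,Z_k]\subseteq I\cap Z_k=0$. This has two consequences.
\begin{itemize}
\item[(a)] For $0\ne z\in Z_k$, the map $\ad z:L_1\to I_{1-k}$ is a nonzero homomorphism of $I_0$-modules.
\item[(b)] If some $E\in I_0$ acts as the identity on $L_1$, then all the $Z_k$ vanish. Indeed, (T) and induction show that $E$ acts as $-k$ on $L_{-k}$.
\end{itemize}

\noindent\emph{Step 2: a simple quotient.} The algebra $I$ is generated by the finite-dimensional space $I_{\le1}$. So it has a maximal proper graded ideal $J$. The quotient $S=I/J$ is nonzero and perfect, and it has no nontrivial graded ideal.

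There are only finitely many such ideals. Indeed, let $J^1,\ldots,J^r$ be distinct ones. Each of $J^2,\ldots,J^r$ maps onto the perfect algebra $I/J^1$. Their iterated bracket, and hence their intersection, does so too. By symmetry, $I$ maps onto $\bigoplus_sI/J^s$. Each summand is nonzero in some degree $\le1$, so $r\le\dim I_{\le1}$.

For $a\in L_0$, the one-parameter group $e^{t\ad a}$ permutes this finite set of ideals, and therefore fixes each of them. Thus $J$ is $L_0$-invariant, and $J_1=L_1$ or $J_1=0$.

\medskip\noindent\emph{Step 3: the case $J_1=L_1$.} Here $S=S_{\le0}$. The graded ideal $S_{<0}$ is nilpotent, hence proper, hence zero. So $J_0\ne I_0$. Since $[I_{-1},L_1]\subseteq J_0$, it follows that $Z_1\ne0$.

The ideal $I_0$ has a commuting complement in $L_0$. Hence its isotypic components in $L_1$ are $L_0$-invariant, and $L_1$ is a sum of copies of one irreducible $I_0$-module. By (a), this module is a minimal ideal of $I_0$. A complementary ideal acts trivially on it, and so on $L_1$, and must vanish. Thus $I_0$ has no nontrivial ideal, and $L_1\cong I_0^{\oplus r}$ for some $r$.

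Now $J_0=0$, so $I_{-1}=0$ by (T). Then $[L_{-2},L_1]=0$, and (T) gives $L_{<0}=Z_1$. A homomorphism of $I_0$-modules $L_1\to I_0$ is determined by its values on $r$ vectors. By (a), $\dim Z_1\le r\dim I_0=m$. Hence $\dim L_{\le0}\le m^2+m$.

\medskip\noindent In the remaining steps $J_1=0$. By (T), $J_i=0$ for all $i\le1$, and we identify $S_i$ with $I_i$ in these degrees.

\medskip\noindent\emph{Step 4: the case $\dim S=\infty$.} The completion $\widehat S=\prod S_i$ is linearly compact. The lowest-degree terms of the elements of a nonzero closed ideal span a nonzero graded ideal of $S$, hence all of $S$. By successive approximation, the closed ideal is $\widehat S$. So Cartan's classification applies.

The $P^k$ are invariant under the dilations defined by the grading and under $e^{t\ad a}$, $a\in L_0$. They are therefore graded and $L_0$-invariant. For $a\in S_i$ with $i\ge0$, the map $e^{t\ad a}$ is also a continuous automorphism. So $a$ normalizes $P^0$, and $a\in P^0$ by maximality.

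We claim that $L_1\subseteq P^1$. Otherwise $L_1\cap P^1=0$. Consider the finite-dimensional graded algebra $\mathfrak q=P^0/P^k$, with $k\ge1$. Its radical is the preimage of the centre of $P^0/P^1$. This centre lies in degree zero: its nonzero elements act invertibly on $P^1/P^2$, whereas homogeneous elements of nonzero degree act nilpotently. So the radical has no component of degree one. By Mostow's theorem \cite{Mo}, a fully reducible group of automorphisms preserves some Levi subalgebra. Applied to the dilations, this gives a graded Levi subalgebra of $\mathfrak q$. It contains $\mathfrak q_1$, and so by (G) it contains $\mathfrak q_{>0}$. Hence
\[
\dim P^0/P^k\le\dim S_{\le0}+\dim P^0/P^1
\]
for all $k$, which is absurd. The claim follows.

Let $r\ge1$ be maximal with $L_1\subseteq P^r$. Then $L_1\cap P^{r+1}=0$, so $P^1\cap S_0$ commutes with $L_1$ and vanishes. As $[P^0,L_1]\subseteq P^1$, property (T) and induction give $P^0\cap S_{<0}=0$. Thus $P^0=\prod_{i\ge0}S_i$ and $P^1=\prod_{i\ge1}S_i$. By (G), $S_i\subseteq P^{ir}$ for $i\ge1$. Since $P^1\ne P^2$, we get $r=1$ and $P^2=\prod_{i\ge2}S_i$. Therefore
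\[
S_{<0}\cong\widehat S/P^0,\qquad S_0\cong P^0/P^1,\qquad L_1\cong P^1/P^2 .
\]
The table shows that $\dim S_{<0}\le m$. All the $Z_k$ vanish: by (b) in the first and last types, and by (a) and the comparison of dimensions in the other two. Again $\dim L_{\le0}\le m^2+m$.

\medskip\noindent\emph{Step 5: the case $\dim S<\infty$.} The radical of $S$ is graded and proper, so $S$ is semisimple. Its grading is then given by an element $E\in S_0$. All its ideals are therefore graded, and $S$ is simple. By (b), $L_{<0}=S_{<0}$. Each element of $L_0$ acts on $S$ as an inner derivation of degree zero, so $L_0=S_0$ by (T). The Killing form pairs $S_i$ with $S_{-i}$, which gives
\begin{equation}\label{EqHalf}
\dim L_{\le0}=\tfrac12(\dim S+\dim S_0)\le\tfrac12(\dim S+m^2).
\end{equation}
A Cartan subalgebra of $S\otimes\mathbb C$ containing $E$ acts faithfully and diagonally on $L_1\otimes\mathbb C$. So the rank $\ell$ of $S\otimes\mathbb C$ is at most $m$. We check that $\dim S\le2m^2+m$, with one exception.
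\begin{itemize}
\item If $S\otimes\mathbb C$ is not simple, it has two simple factors of rank $\ell/2$. A complex simple Lie algebra of rank $k$ has dimension at most $4k^2$. Hence $\dim S\le2m^2$.
\item If it is of classical type or of type $E_6$, then $\dim S\le2\ell^2+\ell$.
\item Suppose it is of type $F_4$, $E_7$ or $E_8$. The irreducible components of $L_1\otimes\mathbb C$ correspond to the simple roots of degree one, and complex conjugation permutes them through a symmetry of the Dynkin diagram \cite[Section 3.2]{CS}. These diagrams have no symmetry, so there is only one such root. By (G), the other simple roots have degree zero. The resulting values of $m$ are $6,8,12,14$ for $F_4$; $24,27,30,32,35$ for $E_7$; and $30,40,42,48,54,56,64$ for $E_8$. As $\dim S=52,133,248$ respectively, the inequality holds.
\item If it is of type $G_2$, then $\dim S=14$ and $m\ge2$. The inequality holds unless $m=2$.
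\end{itemize}
By (\ref{EqHalf}), $\dim L_{\le0}\le m(3m+1)/2$, except for $G_2$ with $m=2$, where the bound is $9$. Since $m^2+m\le d_{\max}(m)$, the proof is complete.
\end{proof}

\chapter{Applications}\label{ChAppl}

We return to the wheeled robot of \cite{M22} and attach $K\ge0$ trailers of lengths $\ell_1,\ldots,\ell_K$. The angular speed $u$ is known and the linear speed $w$ is unknown:
\[
\dot x_R=w\cos\theta_0,\qquad\dot y_R=w\sin\theta_0,\qquad\dot\theta_0=u,\qquad
\dot\theta_k=\frac{w}{\ell_k}\sin(\theta_{k-1}-\theta_k)\prod_{i=1}^{k-1}\cos(\theta_{i-1}-\theta_i).
\]
This system is accessible \cite{La}. The components of $g$ are linear in $\cos\theta_0$ and $\sin\theta_0$, so $[f,[f,g]]=-g$ for $f=\partial_{\theta_0}$. This identity alone explains why the hidden state is a scale.

\begin{pr}
Consider an accessible driftless system in canonical form with one unknown input. If $[f,[f,g]]=-g$ for one of the known fields $f$, then $d\le1$. If $d=1$, the variations (\ref{EqVariation}) of the reduced system multiply $w$ by a constant.
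\end{pr}

\begin{proof}
The identity gives $g\in\overline\Delta$, so the system is excited. The identity also passes to the reduced system. There, for $\xi\in\hh$, the field $f$ commutes with $\xi$ and with $D\xi$. Hence
\[
-A(\xi)g+D\xi=[\xi,[f,[f,g]]]=[f,[f,\,A(\xi)g-D\xi]]=-A(\xi)g .
\]
So $D=0$. By effectiveness $A$ is injective, and $d\le1$. In (\ref{EqVariation}), $\xi$ is constant and $\delta w=-A(\xi)w$.
\end{proof}

Thus, for any number of trailers and any smooth outputs of which at least one satisfies $\Li_gh\ne0$, the unknown speed costs at most one scale factor at regular points. No codistribution has to be computed to reach this conclusion.

\chapter{Conclusion}\label{ChConcl}

For excited systems in canonical form, the states hidden by the unknown inputs are locally described by a finite-dimensional Lie algebra, and the possible descriptions are exactly the hiding modules. For driftless systems with irreducible unknown inputs, the classification of simple Lie algebras then gives the sharp bound $d_{\max}(m)$. With one unknown input and no drift, accessibility alone gives the sharp bound three.

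Time-varying systems and systems that are not in canonical form are not covered. We also leave open which solvable Lie algebras can be hidden by one unknown input in the presence of a drift.

\end{document}
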